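# Model-free feature screening for arbitrarily dependent binary data with generic main effects

Claude

*Autonomous unpublished manuscript*

Screening rules for ultrahigh dimensional binary data are usually justified by conditional independence, or by assumptions on marginal signals and correlations. We give a procedure that allows any joint distribution of the $p$ features and any interactions among the $d$ features on which the label depends. The number of classes is fixed. The main assumption is that the relevant main effects carry a small random perturbation, and all guarantees are averaged over it.

Suppose the perturbation is additive in the class probabilities, with density at most $\kappa$. From $n$ observations the procedure then keeps $O(\{n/\log(np)\}^{1/2})$ features and raises the Bayes error by $O(d\kappa\{\log^3(np)/n\}^{1/4})$. Its running time is linear in $p$ and polynomial in $n$. A parallel result on the log-odds scale covers naive Bayes models with random parameters. It requires overlapping classes and a sample size exponential in $d\kappa/\varepsilon$ for accuracy $\varepsilon$. In both cases, for fixed $d$, $\kappa$ and $\varepsilon$, a classifier within $\varepsilon$ of the Bayes error is learned in time $p^{1+o(1)}$.

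AMS 2000 subject classifications: Primary 62F07, 62H30; secondary 68Q32.

Keywords and phrases: Feature screening, Interaction screening, Juntas, Mutual information, Smoothed analysis.

## 1. INTRODUCTION

In document classification, a text is often coded by the presence or absence of each word in a very large vocabulary. Few words matter for the label, but words are strongly dependent, and some matter mainly in combination. The purpose of feature screening is to find quickly a short list of words that retains the information about the label [14].

Guan, Shan and Guo [9] studied this problem under the naive Bayes model. They showed that $L_0$-regularization reduces to ranking by mutual information, and they proved screening consistency of a BIC-type stopping rule. They left open two questions: how to screen interactions, and how to screen when conditional independence fails.

Much is known under restrictions on the dependence. Marginal methods [6, 12, 23] require the relevant features to stand out in a marginal ranking. Forward regression [21] and projection screening [22] avoid this requirement, but assume a linear model and eigenvalue bounds. Best subset selection is robust to dependence [10], at the price of a combinatorial search. Chandrasekaran, Meka and Stavropoulos [5] recently gave an efficient method for arbitrary designs, in a linear model with a uniformly random support.

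Arbitrary interactions raise a computational difficulty, known as the problem of learning juntas. Even for independent features, the fastest known algorithm for noisy labels takes time about $p^{0.8d}$ [20]. Smoothed analysis [17], which perturbs the instance at random, removes this difficulty for product distributions [13] and for Markov random fields with bounded interactions [4]. Random parameters are also the usual justification of faithfulness assumptions [3]. However, the quantitative forms of faithfulness needed in finite samples can fail on large sets of parameters [19].

In this article we treat the two questions of [9] together. We assume that the main effects of the relevant features are slightly random, and we impose no structure on the dependence or on the interactions. The main results are as follows.

1. A few convex programs, followed by random sampling, give a short list from which each relevant feature can be approximately reconstructed. For perturbations of the class probabilities, the list size and the sample size are polynomial in $d$, $\log p$, the inverse accuracy and the inverse size of the perturbation. For perturbations of the log-odds with overlapping classes, the list size is the same, but the sample size is exponential in the parameters other than $\log p$.
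2. Under the same conditions, the list retains nearly all the mutual information with the label.
3. A nearly optimal classifier can be learned in time $p^{1+o(1)}$, if $d$, the inverse accuracy and the inverse size of the perturbation are at most a small power of $\log p$.

To our knowledge, no earlier efficient procedure has such guarantees under both arbitrary dependence and arbitrary interactions. Our setting does not contain those of [4, 13], which perturb only the law of the features and learn classifiers for $d$ up to order $\log p$.

The penalty we use is the hyperbolic entropy of [8], and the sampling step is Maurey's method [16]. Our comparison of empirical and population solutions is in the spirit of Koltchinskii [15]. Varying one random coefficient with the others held fixed is a standard device in smoothed analysis [1]. The new ingredient is identity (8). It shows that the error in reconstructing a feature is controlled by the derivative of a bounded monotone function of its main effect.

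Section 2 presents the procedure and the theorems. Section 3 compares it with other methods, and Section 4 concludes. The proofs are in the Appendices.

## 2. METHODOLOGY

### 2.1 Model and notations

Let $X=(X_1,\dots,X_p)^\top\in\{0,1\}^p$ be the features and $Y\in\{1,\dots,K\}$ the label. Write $P$ for their joint law and $\eta_k(x)=P(Y=k\mid X=x)$. For $\mathcal M\subset\{1,\dots,p\}$, let $X(\mathcal M)$ be the corresponding subvector.

The law $P$ is drawn once at random, and the data are then $n$ independent observations from $P$. We write $E_P$, $\mathrm{Var}_P$ and $\|\cdot\|$ for the mean, variance and $L^2$ norm under $P$. The symbols $\mathbb E$ and $\mathbb P$ refer to all the randomness: that of $P$, of the data and of the procedure.

**Basic Setting:** The number of classes $K$ is fixed, and $p\ge16$.

**Genericity:** Let $\kappa\ge1$. Feature $j$ is called *$\kappa$-generic* if $P=P_\xi$, where $(P_s)$ is a random one-parameter family of laws and $\xi$ is a real random variable. The conditional density $q$ of $\xi$ given the family must satisfy $\mathbb E\sup_sq(s)\le\kappa$, and the family must have one of two forms.

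(A) *Probability scale.* The law of $X$ does not depend on $s$, and for some class $k$ and some function $g$,
$$P_s(Y=k\mid X=x)=g(x)+sx_j .$$

(B) *Log-odds scale.* For two classes $k\ne k'$ and some distributions $\mu,\mu'$,
$$P_s(X=x\mid Y=k)\propto\mu(x)e^{sx_j},\qquad P_s(X=x\mid Y=k')\propto\mu'(x)e^{-sx_j}.$$

**Overlap Assumption**, made on scale (B) only: for a constant $\nu>0$, almost surely $\eta_k(X)\ge\nu$ for all $k$.

**Sparsity Assumption**, made in Theorems 2 and 3 only: the functions $\eta_k$ depend on $x$ only through $x(\mathcal M_T)$, for a fixed unknown set $\mathcal M_T$ of size $d\ge1$.

Throughout, $C$ and $c$ denote positive constants that depend only on $K$ and, on scale (B), on $\nu$. Their values may change from line to line.

*Example 1.* Start from any sparse model. With probability $\theta$, discard the label and draw a new one. The new label is 1 with probability $d^{-1}\sum_{j\in\mathcal M_T}U_jX_j$, and 2 otherwise. If the parameters $U_j$ are independent and uniform on $[0,1]$, every relevant feature is generic on scale (A) with $\kappa=d/\theta$. Thus every sparse model is covered after its class probabilities are changed by at most $\theta$.

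*Example 2.* Let $K=2$, and let the $2^d$ values of $\eta_1$ be independent and uniform on arbitrary subintervals of $[0,1]$ of length $\rho$. Scale (A) applies with $\kappa=2^{d-1}/\rho$.

*Example 3.* Start from any sparse model with overlapping classes. For $k=1,2$, multiply the law of $X$ in class $k$ by $\exp(\sum_{j\in\mathcal M_T}U_{kj}x_j)$ and renormalize, where the $U_{kj}$ are independent and uniform on $[0,\rho]$ with $\rho\le1$. Scale (B) applies with $\kappa=2/\rho$. Starting from a naive Bayes model gives a naive Bayes model with random parameters, of the kind simulated in [9]. Tree and clique structures are equally allowed.

In the last two examples the parameter is uniform on a cube of side $\rho$, so $\xi$ is conditionally uniform on a chord. The mean reciprocal length of the chord equals the rate at which a shift moves probability out of the cube. This rate is $m/\rho$ when the shift moves $m$ coordinates at unit speed.

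### 2.2 Feature selection by entropy regularization

Choose a tolerance $\tau\in(0,1/2]$, and put
$$L=\log(p/\tau),\qquad \lambda=\tau/L,\qquad b=e^{-2L},\qquad \psi(a)=\int_0^a\operatorname{arsinh}(u/b)\,du .$$
On scale (A) we use, for each class $k$, the squared loss
$$F(\alpha)=\tfrac12E_P\{\mathbb 1(Y=k)-\alpha^\top X\}^2. \tag{1}$$
On scale (B) we use, for each pair of classes $k\neq k'$, a version of the exponential loss of boosting [7],
$$F(\alpha)=\log E_P(e^{-\alpha^\top X}\mid Y=k)+\log E_P(e^{\alpha^\top X}\mid Y=k'). \tag{2}$$
Let $\widehat F$ be the same loss under the empirical distribution. A pair is skipped if one of its classes is absent from the sample. For each loss we carry out two steps.

*Step 1.* Compute
$$\hat\alpha=\operatorname*{argmin}_{\alpha\in\mathbb R^p}\Big\{\widehat F(\alpha)+\lambda\sum_{l=1}^p\psi(\alpha_l)\Big\},\qquad \hat w_l=(\hat\alpha_l^2+b^2)^{1/2}. \tag{3}$$

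*Step 2.* Select each feature $l$ independently with probability $\pi_l=\min(1,\hat w_l/\lambda)$.

Let $\widehat{\mathcal M}$ be the union of the selected sets. No interaction is ever fitted, and the linear predictor in (3) may be badly misspecified.

A relevant feature may have many exact copies, so no short list can be guaranteed to contain the feature itself. We therefore measure how well the list reconstructs it. Let $\Delta_j(\mathcal M)$ be the minimum of $\|X_j-\ell\|^2$ over affine functions $\ell$ of $X(\mathcal M)$.

**Theorem 1.** *Under the basic setting, suppose that*
$$n\ge\tau^{-4}L^3\ \text{ on scale (A)},\qquad n\ge e^{C_0/\tau}L^3\ \text{ on scale (B)}, \tag{4}$$
*where on scale (B) the overlap assumption holds and $C_0=C_0(K,\nu)$ is sufficiently large. Then*
$$\mathbb E|\widehat{\mathcal M}|\le C\tau^{-2}\log(p/\tau),$$
*and every feature $j$ that is $\kappa$-generic on that scale satisfies*
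$$\mathbb E\,\Delta_j(\widehat{\mathcal M})\le C\kappa\tau .$$
*The procedure can be implemented in $p\cdot\mathrm{poly}(n)$ arithmetic operations.*

Theorem 1 does not use sparsity, and the procedure does not need to know $\kappa$.

### 2.3 Feature screening and classification

Because the features are binary, rounding an accurate linear reconstruction recovers a feature exactly on most of the population. Every interaction among the relevant features is then recovered as well. Let $I$ denote mutual information, and let $\mathrm{Err}(\mathcal M)$ be the Bayes error based on $X(\mathcal M)$. Write $\mathrm{Err}^*$ for the Bayes error based on all features. These quantities refer to a new observation from $P$, with $\widehat{\mathcal M}$ held fixed.

**Theorem 2.** *Under the conditions of Theorem 1 and the sparsity assumption, suppose that every $j\in\mathcal M_T$ is $\kappa$-generic on the scale used. With $\delta=\min(1,Cd\kappa\tau)$,*
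$$\mathbb E\{\mathrm{Err}(\widehat{\mathcal M})-\mathrm{Err}^*\}\le\delta,\qquad \mathbb E\{I(Y;X)-I(Y;X(\widehat{\mathcal M}))\}\le\delta\log(3K/\delta).$$
*Suppose in addition that, almost surely, $\Delta_j(\mathcal M)\ge\sigma^2>0$ whenever $j\in\mathcal M_T\setminus\mathcal M$ and $|\mathcal M|\le\tau^{-3}L$. Then*
$$\mathbb P(\mathcal M_T\subset\widehat{\mathcal M})\ge1-Cd\kappa\tau/\sigma^2 .$$

On scale (A), condition (4) holds for $\tau=\{\log^3(np)/n\}^{1/4}$, provided this is at most $1/2$. This choice involves no unknown quantity, and it gives
$$\mathbb E|\widehat{\mathcal M}|\le C\Big\{\frac n{\log(np)}\Big\}^{1/2},\qquad \mathbb E\{\mathrm{Err}(\widehat{\mathcal M})-\mathrm{Err}^*\}\le Cd\kappa\Big\{\frac{\log^3(np)}n\Big\}^{1/4}.$$
In Example 1 the loss tends to zero when $d^8\log^3(np)=o(n\theta^4)$. Hence $d$, $\log p$ and $1/\theta$ may all grow as powers of $n$. Screening then succeeds with far fewer observations than the $2^d$ cells of the probability table.

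For smaller $d$ we can also learn the classifier. We screen on one half of the sample. On the other half, we regress each class indicator on low-degree polynomials in the selected features and truncate the fits to $[0,1]$. We predict the class with the largest fitted value.

**Theorem 3.** *Under the basic setting and the sparsity assumption, suppose that all relevant features are $\kappa$-generic on scale (A), or that all are $\kappa$-generic on scale (B) and the overlap assumption holds. Let $0<\varepsilon\le1/2$ and $Q=d\kappa/\varepsilon$. Suppose that either*

*(i) $n\ge\exp\{Q^C(\log p)^{1/2}\log\log p\}$, or*

*(ii) the scale is (A) and $n\ge(Q\log p)^{C5^d}$.*

*Then, given $d$, $\kappa$ and $\varepsilon$, a classifier whose expected excess over the Bayes error is at most $\varepsilon$ can be computed in $p\cdot\mathrm{poly}(n)$ operations.*

By (i), if $Q\le(\log p)^c$, then $p^{o(1)}$ observations and time $p^{1+o(1)}$ suffice. By (ii), for fixed $d$ on scale (A), the sample size is polynomial in $\log p$, $\kappa$ and $1/\varepsilon$.

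Taking $\tau$ of order $1/\kappa$ in Theorem 1 gives a small constant reconstruction error with $O\{\kappa^2\log(p\kappa)\}$ features. For linear reconstruction this size cannot be improved, even with unlimited data and computation.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds when $C\le\kappa\le p^{1/8}$. Consider any procedure, possibly randomized, that is given $P$ itself and returns a set $\widehat{\mathcal M}$ of at most $c\kappa^2\log p$ features. There is a two-class model, with a feature $j$ that is $\kappa$-generic on scale (A), for which $\mathbb E\,\Delta_j(\widehat{\mathcal M})\ge1/64$.*

## 3. ANALYTICAL COMPARISONS

### 3.1 Marginal ranking

Genericity does not rescue marginal screening. Let $X_1,X_2,X_3$ be independent fair bits. Let each remaining feature be a copy of $X_1$, flipped independently with probability $1/4$. Take $K=2$ and
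$$\eta_1(x)=\tfrac14+\tfrac14x_1+\tfrac14\mathbb 1(x_2\ne x_3)+\sum_{j=1}^3\xi_jx_j,$$
where the $\xi_j$ are independent and uniform on $[0,0.01]$.

Every feature is a fair bit. Its mutual information with $Y$ and its chi-square divergence therefore increase with $|P(Y=1\mid X_j=1)-P(Y=1\mid X_j=0)|$. This difference is at least $1/8$ for $X_1$ and its copies, and at most $0.01$ for $X_2$ and $X_3$.

The population rankings of [9] and [12] thus put $X_2$ and $X_3$ last. Every proper initial segment of these rankings loses a constant amount of information, whatever the stopping rule. In contrast, $\Delta_j(\mathcal M)=1/4$ for $j\in\{2,3\}\setminus\mathcal M$. Theorem 1 then shows that our procedure selects both features with probability $1-O(\tau)$.

### 3.2 Search over interactions

Without genericity, the sparsity assumption includes the case in which $X$ is uniform and $Y$ is a noisy parity of $d$ features. A list that omits one of these features contains no information about $Y$. For fixed $d$, statistical query algorithms for this problem have complexity $p^{\Omega(d)}$ [2], and no algorithm with running time $p^{o(d)}$ is known. Theorem 3 without the genericity assumption would provide such an algorithm.

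## 4. CONCLUDING REMARKS

Slightly random main effects make screening possible under arbitrary dependence and arbitrary interactions. Three limitations remain. First, on scale (B) the sample size is exponential in $1/\tau$, because the weights in the loss (2) can be large. We do not know whether a polynomial bound holds there. Second, Theorem 4 concerns linear reconstruction, and shorter lists may suffice to retain the mutual information. Third, we have not studied the procedure numerically.

## APPENDIX A. COMPUTATION

The objective in (3) is strictly convex and coercive, so its minimizer is unique. Write $\hat\alpha_l=b\sinh\hat t_l$. Then $\hat w_l=b\cosh\hat t_l$, and the first-order condition is
$$\lambda\hat t+\nabla\widehat F(\hat\alpha)=0. \tag{5}$$

Equation (5) can be solved through a problem in at most $n$ variables. Let $x_{il}$ be feature $l$ of observation $i$, and let $y_i$ be its label.

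For loss (1), put $t_l(r)=(n\lambda)^{-1}\sum_ir_ix_{il}$. Over $\sum_ir_i^2\le n$, minimize
$$\frac1{2n}\sum_i\{r_i-\mathbb 1(y_i=k)\}^2+\lambda b\sum_l\cosh t_l(r).$$
The residual vector of $\hat\alpha$ is feasible, and by (5) it is stationary.

For loss (2), let $r$ and $r'$ be probability vectors on the observations of the two classes. Put $t_l=\lambda^{-1}(\sum_ir_ix_{il}-\sum_ir_i'x_{il})$, and minimize
$$\sum_ir_i\log r_i+\sum_ir_i'\log r_i'+\lambda b\sum_l\cosh t_l .$$
By (5), the vectors $r_i\propto e^{-\hat\alpha^\top x_i}$ and $r_i'\propto e^{\hat\alpha^\top x_i}$ are stationary.

In both cases the minimizer gives $t=\hat t$. Both problems are strongly convex, and evaluating the objective and its gradient costs $O(np)$. Under (4) we have $1/\lambda\le n$, so the objectives are at most $e^{O(n)}$. The ellipsoid method therefore finds every $\hat t_l$ to within $1/2$ after $\mathrm{poly}(n)$ evaluations. This determines every $\pi_l$ to within a factor of 2, which affects only the constants in Appendix C.

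## APPENDIX B. TECHNICAL LEMMAS

Fix one of the losses. Let $\alpha$ minimize the population objective $F(\alpha)+\lambda\sum_l\psi(\alpha_l)$. Define $t$ and $w$ by
$$\alpha_l=b\sinh t_l,\qquad w_l=b\cosh t_l,\qquad\text{so that}\qquad\lambda t+\nabla F(\alpha)=0. \tag{6}$$
Let $\Gamma=\nabla^2F(\alpha)$. For loss (2), overlap is assumed throughout.

**Lemma 1.** *We have $F(\alpha)\le F(0)$, $\sum_lw_l\le C/\tau$ and $\max_l|t_l|\le CL$. Moreover, $v^\top\Gamma v\ge c\,\mathrm{Var}_P(v^\top X)$ for every $v\in\mathbb R^p$.*

PROOF: The first claim holds because $\psi\ge0=\psi(0)$.

We next show that $F(0)-F(\alpha)\le C$. For loss (1), this follows from $F(0)\le1/2$ and $F\ge0$. For loss (2), write $F(\alpha)=\log(NN')$, where $N$ and $N'$ are the two conditional expectations. Overlap gives $P(x\mid k)\ge\nu P(x)$ for every class. By the Cauchy–Schwarz inequality,
$$NN'\ge\Big[\sum_x\{P(x\mid k)P(x\mid k')\}^{1/2}\Big]^2\ge\nu^2,$$
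while $F(0)=0$.

It follows that $\lambda\sum_l\psi(\alpha_l)\le C$. Since arsinh is concave on $[0,\infty)$, we have $\psi(\alpha_l)\ge|\alpha_lt_l|/2$. Thus $\sum_l|\alpha_lt_l|\le CL/\tau$.

If $|t_l|>L$, then $w_l\le2|\alpha_l|$, so these indices have total weight at most $C/\tau$. If $|t_l|\le L$, then $w_l\le be^L=\tau/p$. Hence $\sum_lw_l\le C/\tau$. In particular $\cosh t_l\le C/(b\tau)$, which gives $|t_l|\le CL$.

For loss (1), $\Gamma=E_P(XX^\top)$, and the last claim is immediate. For loss (2), $\Gamma$ is the sum of the covariance matrices of $X$ under
$$m(x)=P(x\mid k)e^{-\alpha^\top x}/N\quad\text{and}\quad m'(x)=P(x\mid k')e^{\alpha^\top x}/N'.$$
Since $NN'\le1$, we have $m(x)m'(x)\ge\nu^2P(x)^2$. The arithmetic–geometric mean inequality gives
$$
\begin{aligned}
v^\top\Gamma v&=\frac12\sum_{x,\tilde x}\{m(x)m(\tilde x)+m'(x)m'(\tilde x)\}\{v^\top(x-\tilde x)\}^2\\
&\ge\nu^2\sum_{x,\tilde x}P(x)P(\tilde x)\{v^\top(x-\tilde x)\}^2=2\nu^2\,\mathrm{Var}_P(v^\top X).
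\end{aligned}
$$
∎

**Lemma 2.** *Let feature $j$ be $\kappa$-generic, and use the loss for the class or pair of classes in the definition of genericity. There is a vector $a\in\mathbb R^p$, determined by the family $(P_s)$ and by $\xi$, such that*
$$V=\mathrm{Var}_P(X_j-a^\top X)\quad\text{and}\quad A=\sum_la_l^2/w_l$$
*satisfy $\mathbb E(V+\lambda A)\le C\kappa\tau$.*

PROOF: Condition on the family $(P_s)$. On scale (A), put
$$G(\alpha)=\tfrac12E_P\{g(X)-\alpha^\top X\}^2.$$
On scale (B), put
$$G(\alpha)=\log\sum_x\mu(x)e^{-\alpha^\top x}+\log\sum_x\mu'(x)e^{\alpha^\top x}.$$
In both cases $G$ is smooth and convex, and it does not depend on $s$. The loss under $P_s$ equals $G(\alpha-se_j)$ up to a term free of $\alpha$, where $e_j$ is the $j$-th unit vector. Equation (6) becomes
$$\lambda t+\nabla G(b\sinh t-se_j)=0, \tag{7}$$
with sinh applied coordinatewise. By strict convexity and coercivity of the penalized objective, (7) has a unique solution $t(s)$ for every real $s$.

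The Jacobian of (7) in $t$ is $\lambda I+\Gamma\operatorname{diag}(w)$, where $\Gamma$ is the Hessian of $G$ at $b\sinh t-se_j$. This matrix is similar to a positive definite matrix. The implicit function theorem shows that $t(s)$ is continuously differentiable.

Write $\dot t=dt/ds$, and define $a_l=w_l\dot t_l$ and $v=e_j-a$. Differentiating (7) gives $\lambda\dot t=\Gamma v$. Taking the inner product with $v$, we obtain
$$\lambda\dot t_j=v^\top\Gamma v+\lambda\sum_la_l^2/w_l. \tag{8}$$
In particular, $t_j(s)$ is nondecreasing.

Let $\mathcal S$ be the set of $s$ for which $P_s$ is a law satisfying our assumptions. Then $\xi\in\mathcal S$ almost surely, and $|t_j(s)|\le CL$ on $\mathcal S$ by Lemma 1. Monotonicity gives
$$\int_{\mathcal S}\lambda\dot t_j(s)q(s)\,ds\le2C\lambda L\sup_sq(s)=2C\tau\sup_sq(s).$$
Evaluate $a$ at $s=\xi$. By (8) and Lemma 1, $V+\lambda A\le C\lambda\dot t_j(\xi)$. Averaging over the family completes the proof. ∎

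For loss (1), let $\mathcal E$ be the whole sample space. For loss (2), let $\mathcal E$ be the event that every class has at least $\nu n/2$ observations. By the Chernoff bound and (4), its complement has conditional probability at most $Ke^{-\nu n/8}\le\tau/p$ given $P$.

**Lemma 3.** *Let $\mathcal B=\{l:\hat w_l<w_l/2\}$. Under (4),*
$$\mathbb E\Big(\mathbb 1_{\mathcal E}\sum_{l\in\mathcal B}w_l\ \Big|\ P\Big)\le C\lambda,\qquad \mathbb E\Big(\mathbb 1_{\mathcal E}\sum_l\hat w_l\ \Big|\ P\Big)\le C/\tau .$$

PROOF: We work conditionally on $P$. Put
$$D_l=(\hat t_l-t_l)(\hat\alpha_l-\alpha_l)\ge0,\qquad \zeta=\{\nabla F(\alpha)-\nabla\widehat F(\alpha)\}/\lambda .$$
Subtract (6) from (5), and take the inner product with $\hat\alpha-\alpha$. Convexity of $\widehat F$ gives
$$\sum_lD_l\le\sum_l\zeta_l(\hat\alpha_l-\alpha_l).$$
If $|\hat t_l-t_l|\ge2|\zeta_l|$, the $l$-th term on the right is at most $D_l/2$. Otherwise, the mean value theorem gives $|\hat\alpha_l-\alpha_l|\le2|\zeta_l|w_le^{2|\zeta_l|}$. Therefore
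$$\sum_lD_l\le4\sum_lw_l\zeta_l^2e^{2|\zeta_l|}. \tag{9}$$

We use the following moment bound. Let $U$ be a sum of independent centered variables, each bounded by a constant, with $\mathrm{Var}(U)\le1$. Bennett's bound on the moment generating function gives $\mathbb Ee^{\pm5U}\le\exp\{C\,\mathrm{Var}(U)\}$. Since $u^2e^{4|u|}\le C(\cosh5u-1)$, it follows that
$$\mathbb E\,U^2e^{4|U|}\le C\,\mathrm{Var}(U). \tag{10}$$

By Lemma 1, $|\alpha^\top x|\le W:=\sum_lw_l\le C/\tau$ for every $x$.

For loss (1), $\zeta_l$ is a sum of $n$ independent centered copies of $\{\mathbb 1(Y=k)-\alpha^\top X\}X_l/(n\lambda)$. Condition (4) reads $n\ge1/(\tau\lambda^3)$, so the summands are bounded by a constant. Since $F(\alpha)\le1/2$, the variance of $\zeta_l$ is at most $1/(n\lambda^2)\le\tau\lambda$.

For loss (2), condition also on the labels, and assume $\mathcal E$. Then $\lambda\zeta_l$ is the difference of two errors of weighted means. Each has the form
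$$\frac{\sum_i\omega_i(x_{il}-\bar x_l)}{\sum_i\omega_i}.$$
Here the sums run over one class, $\omega_i=e^{\mp\alpha^\top x_i}\in[e^{-W},e^W]$, and $\bar x_l$ is the mean of $X_l$ under $m$ or $m'$. The terms of the numerator are independent and centered. Bounding each weight in the denominator below by $e^{-W}$ gives $|\zeta_l|\le|U|+|U'|$, where $U$ and $U'$ are sums of independent centered variables. Their summands are at most $2e^{2W}/(\nu n\lambda)$ in absolute value, and their variances are at most $2e^{4W}/(\nu n\lambda^2)$. For large $C_0$, these bounds are at most $1$ and $\tau\lambda$, respectively. Also,
$$\zeta_l^2e^{2|\zeta_l|}\le4U^2e^{4|U|}+4U'^2e^{4|U'|}.$$

For both losses, (9) and (10) now give
$$\mathbb E\Big(\mathbb 1_{\mathcal E}\sum_lD_l\ \Big|\ P\Big)\le CW\tau\lambda\le C\lambda .$$

Finally, $|\sinh|\le\cosh$ implies both $|\hat\alpha_l-\alpha_l|\ge|\hat w_l-w_l|$ and $|\hat t_l-t_l|\ge|\log(\hat w_l/w_l)|$. If $\hat w_l$ and $w_l$ differ by a factor greater than 2, then $D_l\ge\max(\hat w_l,w_l)/3$. Hence $w_l\le3D_l$ for $l\in\mathcal B$, and $\hat w_l\le2w_l+3D_l$ for all $l$. Both claims follow. ∎

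## APPENDIX C. PROOF OF THEOREM 1

The running time was established in Appendix A. By Lemma 3, each program selects on average at most $C/(\tau\lambda)+p\,\mathbb P(\mathcal E^c)\le CL/\tau^2$ features. There are at most $K^2$ programs, which proves the size bound.

Now take the program and the vector $a$ of Lemma 2. Let $J_l$ indicate that this program selects feature $l$, and put $z=X_j-a^\top X$. On $\mathcal E$, define
$$\ell_j(X)=E_Pz+\sum_{l\notin\mathcal B}\frac{J_l}{\pi_l}a_lX_l ,$$
and put $\ell_j=0$ otherwise. This is an affine function of $X(\widehat{\mathcal M})$. On $\mathcal E$,
$$X_j-\ell_j=(z-E_Pz)+\sum_{l\in\mathcal B}a_lX_l+\sum_{l\notin\mathcal B}\Big(1-\frac{J_l}{\pi_l}\Big)a_lX_l .$$

We bound the three terms conditionally on the family $(P_s)$ and on $\xi$.

- The first term has squared norm $V$.
- By the Cauchy–Schwarz inequality, the square of the second is at most $A\sum_{l\in\mathcal B}w_l$. By Lemma 3, its expectation on $\mathcal E$ is at most $C\lambda A$.
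- For $l\notin\mathcal B$, we have $\pi_l^{-1}-1\le\lambda/\hat w_l\le2\lambda/w_l$. Given the data and $X$, the third term is centered, with variance at most $2\lambda A$.

Lemma 2 now gives
$$\mathbb E\|X_j-\ell_j\|^2\le C\,\mathbb E(V+\lambda A)+\mathbb P(\mathcal E^c)\le C\kappa\tau. \tag{11}$$
This completes the proof. ∎

We record one further bound for use in Appendix E. Since $\sum_l|a_l|\le(A\sum_lw_l)^{1/2}$ and $\mathbb EA\le C\kappa L$,
$$\mathbb E\max_x|\ell_j(x)|\le1+2\,\mathbb E\sum_l|a_l|\le C(\kappa L/\tau)^{1/2}. \tag{12}$$

## APPENDIX D. PROOF OF THEOREM 2

Fix $P$ and $\widehat{\mathcal M}$. For $j\in\mathcal M_T$, let $\widetilde X_j$ be the best affine predictor of $X_j$ from $X(\widehat{\mathcal M})$, rounded to the nearer of 0 and 1. Then $P(\widetilde X_j\ne X_j)\le4\Delta_j(\widehat{\mathcal M})$.

Let $Z$ indicate that $\widetilde X_j\ne X_j$ for some $j\in\mathcal M_T$, and put $u=P(Z=1)$. Theorem 1 gives $\mathbb Eu\le\delta$. Applying the Bayes rule to the reconstructed features shows that $\mathrm{Err}(\widehat{\mathcal M})\le\mathrm{Err}^*+u$. This proves the first claim.

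By sparsity, the information loss equals $I\{Y;X(\mathcal M_T)\mid X(\widehat{\mathcal M})\}$. When $Z=0$, the vector $X(\widehat{\mathcal M})$ determines $X(\mathcal M_T)$. Writing $H$ for entropy, the chain rule bounds the loss by
$$H(Z)+u\log K\le u\log(3K/u).$$
The right side is increasing and concave in $u\in[0,1]$. Jensen's inequality proves the second claim.

For the last claim, Markov's inequality gives
$$\mathbb P(\mathcal M_T\not\subset\widehat{\mathcal M})\le\mathbb P(|\widehat{\mathcal M}|>\tau^{-3}L)+\sum_{j\in\mathcal M_T}\mathbb P\{\Delta_j(\widehat{\mathcal M})\ge\sigma^2\}\le C\tau+Cd\kappa\tau/\sigma^2 .$$
Since $\sigma^2\le1/4$, the first term can be absorbed into the second. ∎

## APPENDIX E. PROOF OF THEOREM 3

Relabel the features so that $\mathcal M_T=\{1,\dots,d\}$. Give $\eta_k$ arbitrary values in $[0,1]$ on cells of probability zero, and extend it multilinearly:
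$$\bar\eta_k(u)=\sum_{x\in\{0,1\}^d}\eta_k(x)\prod_{j=1}^du_j^{x_j}(1-u_j)^{1-x_j},\qquad u\in\mathbb R^d.$$
Then
$$|\partial\bar\eta_k/\partial u_j|\le\prod_{i\ne j}(|u_i|+|1-u_i|). \tag{13}$$

Run the screening procedure on the first half of the sample with tolerances $\tau_1,\dots,\tau_d$, to be chosen below. Call the outputs $\widehat{\mathcal M}_1,\dots,\widehat{\mathcal M}_d$, and let $\widehat{\mathcal M}$ be their union. Put $L_j=\log(p/\tau_j)$, and let $\ell_j$ be the function of Appendix C for feature $j$ in run $j$.

Apply Markov's inequality, with failure probability $\varepsilon/(6d)$, to each of (11), (12) and the size bound. With probability at least $1-\varepsilon/2$, for all $j\le d$,
$$\|X_j-\ell_j\|^2\le CQ\tau_j,\qquad\max_x|\ell_j(x)|\le CQ(L_j/\tau_j)^{1/2},\qquad|\widehat{\mathcal M}_j|\le CQL_j/\tau_j^2. \tag{14}$$
Put $\varepsilon'=\varepsilon/(8K)$. We show that, on this event, each $\eta_k$ is within $\varepsilon'$ in $L^2(P)$ of a low-degree polynomial in $X(\widehat{\mathcal M})$. Since $Q\ge2$, constants can be absorbed into powers of $Q$.

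*Case (i).* Take every $\tau_j=Q^{-C_1}$, with $C_1$ so large that (14) gives $\|X_j-\ell_j\|\le\varepsilon'/(2d)$. Then $|\ell_j|\le B:=Q^C(\log p)^{1/2}$.

By Jackson's theorem, a 1-Lipschitz function on $[-B,B]$ is uniformly within $CB/m$ of a polynomial of degree $m$. Apply this to $u\mapsto\min\{1,\max(0,u)\}$ and rescale slightly. We obtain a polynomial $\varphi:[-B,B]\to[0,1]$, of degree at most $CBd/\varepsilon'$, that is within $\varepsilon'/(2d)$ of this function.

It follows that $\|X_j-\varphi(\ell_j)\|\le\varepsilon'/d$. The right side of (13) equals 1 on $[0,1]^d$, so
$$\|\eta_k-\bar\eta_k(\varphi(\ell_1),\dots,\varphi(\ell_d))\|\le\varepsilon'.$$
The approximating polynomial has degree at most $Q^C(\log p)^{1/2}$, in at most $Q^C\log p$ variables. The space of such polynomials has dimension
$$N\le\exp\{Q^C(\log p)^{1/2}\log\log p\}.$$

*Case (ii).* Put $R=(Q\log p)^{C_1}$ and $\tau_j=R^{-4^j}$. Note that $L_j\le(\log p)/\tau_j$. For large $C_1$, (14) gives
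$$\|X_j-\ell_j\|\le(R\tau_j)^{1/2},\qquad1+2\max_x|\ell_j(x)|\le R/\tau_j,$$
and also $d/R\le\varepsilon'$.

In $\bar\eta_k(X_1,\dots,X_d)$, replace $X_j$ by $\ell_j$ for $j=1,\dots,d$ in turn. By (13), the $j$-th replacement changes the function in $L^2(P)$ by at most
$$(R\tau_j)^{1/2}\prod_{i<j}(R/\tau_i)=R^{\,j-11/6-4^j/6}\le R^{-1}.$$
Hence $\|\eta_k-\bar\eta_k(\ell_1,\dots,\ell_d)\|\le\varepsilon'$. This polynomial has degree at most $d$, in at most $R^{C4^d}$ variables. The space of such polynomials has dimension $N\le(Q\log p)^{C5^d}$.

*Regression step.* We use Theorem 11.3 of [11]. For a response in $[0,1]$, truncated least squares over an $N$-dimensional linear space has expected squared $L^2$ error at most $CN(1+\log n)/n$, plus eight times the squared approximation error of the space. We apply this result to the second half of the sample, conditionally on $P$ and on the screening step.

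Take the constant in the statement of the theorem large enough. Then the first half of the sample satisfies (4) for all the tolerances used, and $CN(1+\log n)/n\le\varepsilon^2/(8K^2)$. On the event (14), the fitted functions $\hat\eta_k$ therefore have conditional mean error $\|\hat\eta_k-\eta_k\|$ at most $\varepsilon/(2K)$.

The excess error of the plug-in classifier is at most $\sum_k\|\hat\eta_k-\eta_k\|$. Its expectation is thus at most $\varepsilon/2+\varepsilon/2$, where the second term accounts for the failure of (14).

If there are more than $n$ monomials, then (14) has failed, and we return an arbitrary classifier. The total cost is therefore $p\cdot\mathrm{poly}(n)$. ∎

## APPENDIX F. PROOF OF THEOREM 4

Let $N=\lfloor c_0\kappa^2\log p\rfloor$ and $m=\lfloor N/4\rfloor$, where $c_0$ is a small absolute constant. We choose the lower bound $C$ on $\kappa$ after $c_0$, so that $N/\log p$ is as large as needed. It suffices to consider procedures that return at most $m$ features.

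*The features.* Draw $x_1,\dots,x_p$ independently and uniformly from $\{0,1\}^N$. For a fixed subspace of dimension at most $m+1\le N/2$, the expected squared Euclidean distance from $x_l$ to the subspace is at least $N/8$. This distance is a convex 1-Lipschitz function of $x_l$, so it has sub-Gaussian deviations with an absolute constant [18]. Its square is therefore at most $N/32$ with probability at most $e^{-c_1N}$.

Consider the event that some $m$ of the vectors, together with the constant vector, span a subspace within squared distance $N/32$ of each of $m$ other vectors. Its probability is at most $p^{2m}e^{-c_1Nm}<1/2$. The probability that two rows of the matrix $(x_1,\dots,x_p)$ coincide is at most $N^22^{-p}<1/2$.

Fix a matrix for which neither event occurs, and let $X$ be a uniformly chosen row. For every $\mathcal M$ with $|\mathcal M|\le m$,
$$|\{j:\Delta_j(\mathcal M)\le1/32\}|\le2m\le p^{1/2}. \tag{15}$$

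*The labels.* Let $J$ be uniform on $\{1,\dots,p\}$, and let $\xi$ be uniform on $[0,1/\kappa]$. Let $g_1,\dots,g_N$ have density $f(u)=4\cos^2\{2\pi(u-1/2)\}$ on $[1/4,3/4]$. Take all these variables to be independent. On row $i$, set
$$\eta_1=g_i+\xi x_J(i).$$

Write $f_\xi=f(\cdot-\xi)$ and $\bar f=(f+f_\xi)/2$. The Kullback–Leibler divergence of either $f$ or $f_\xi$ from $\bar f$ is at most the chi-square divergence, which equals
$$\int\frac{(f-f_\xi)^2}{2(f+f_\xi)}\le\int(f^{1/2}-f_\xi^{1/2})^2\le C_2\xi^2 .$$
The last step holds because $f^{1/2}$ is Lipschitz and compactly supported. Using the product of $N$ copies of $\bar f$ as a reference distribution, we obtain
$$I(J;\eta_1)\le I(J;\eta_1\mid\xi)\le C_2N/\kappa^2\le C_2c_0\log p .$$

By (15) and Fano's inequality for lists,
$$\mathbb P\{\Delta_J(\widehat{\mathcal M})\le1/32\}\le\frac{C_2c_0\log p+\log2}{(\log p)/2}\le\frac12 .$$
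Thus $\mathbb E\,\Delta_J(\widehat{\mathcal M})\ge1/64$. The same bound holds for some fixed values of $J$ and $g_1,\dots,g_N$. For these values only $\xi$ is random in the model, and feature $J$ is $\kappa$-generic on scale (A). ∎
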